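# A perceptron convergence theorem for stable rhythms in oscillatory networks

Claude

*Autonomous unpublished manuscript*

### Abstract

A network that follows a teacher signal without error may still lose the rhythm when the signal is withdrawn. We show that Nishii's local learning rule for coupled phase oscillators can learn stability as well, if the teaching is changed. Our teacher acts on every oscillator, resets the phases between lessons, raises its strength as the error grows, and applies small kicks that are halved after good performance.

Take any connection graph, any smooth coupling function and any finite set of phase patterns with a common frequency. Such teaching can succeed from all initial parameters if and only if some weights make all the patterns exponentially stable when the intrinsic frequencies equal the common frequency. Success means that the parameters converge and that every pattern becomes an exact, locally exponentially stable solution of the unforced network.

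In general our teacher mixes the errors of different oscillators and is found by exhaustive search. If some solution is acyclic or has symmetric linearizations, each oscillator needs only its own error, up to a common gain. An all-to-all sinusoidal network then learns a linear number of random patterns to a given accuracy in polynomial time, with high probability. For slow learning, a suitable teacher also exists for the stably realizable limit cycles of any smooth network that is linear in its weights.

### Key words

learning method, coupled oscillators, central pattern generator, teacher forcing, stability of recall

# 1 Introduction

A central pattern generator (CPG) has learned a gait only when it can hold that gait by itself against disturbances. Nishii (1998) proposed that a higher center entrains the CPG while each oscillator adjusts its intrinsic frequency and incoming weights by a local rule. He proved convergence for one pattern on a network without recurrent connections, assuming slow learning and phase locking. His theorem on recall requires an inequality that the learned weights need not satisfy, and he observed wrong recall when it failed.

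The difficulty is common to methods based on teacher forcing. A vanishing error shows that the target is a solution, but not that it attracts. Tracking and identification results exist for neural oscillators and recurrent networks (Weiss, 1997, Righetti et al., 2006, Gilra and Gerstner, 2017), yet a convergent adaptive law can end at parameters that are destabilizing once frozen (Townley, 1999). The usual remedy is to perturb the network during training (Jaeger, 2001). Recent analyses identify the resulting regularizer and point out that the step from it to autonomous stability is heuristic (Wikner et al., 2024, Tomonaga and Doya, 2026).

For oscillator networks, Ermentrout and Kopell (1994) treated the learning of phase lags in a chain. Sbravati and Todri-Sanial (2026) gave a local rule for many patterns, which computes the pseudoinverse couplings of an all-to-all sinusoidal network with identical frequencies. Stern et al. (2026) trained more general networks by a local rule, with mainly numerical evidence of success.

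The perceptron convergence theorem says that a local rule finds a classifier whenever one exists with a positive margin (Novikoff, 1962). In this article we prove a counterpart for stable rhythms. The learning rule is Nishii's, but the teacher may reset and kick the phases and vary its own strength. We know of no earlier theorem by which a local rule reaches stable autonomous recall of every storable set of patterns on an arbitrary graph.

Several tools are borrowed. The energy function is that of model reference adaptive control (Parks, 1966), with a barrier as in Tee et al. (2009). Excitation regulated by the error appears in Kreisselmeier (1989). Deducing exponential stability from an integral bound goes back to Datko (1972), and the search over teachers follows an idea of Mårtensson (1985).

# 2 Learning rule: Forcing oscillation with kicks

Consider $N\ge2$ oscillators with phases $\theta_i\in\mathbf S=\mathbf R/\mathbf Z$:

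$$\dot\theta_i=\omega_i+R_i+f_i,\qquad R_i=\sum_{j\in J_i}\sum_l w_{ij}^lR_{ij}^l,\qquad R_{ij}^l=R(\theta_j-\theta_i-\psi_{ij}^l).\tag{1}$$

Here $f_i$ is the effect of the teacher and $R$ is a $C^2$ function on $\mathbf S$. The sets $J_i\not\ni i$ and the finitely many delays $\psi_{ij}^l$ are arbitrary. The rule of Nishii (1998), with rates $\varepsilon,\eta>0$, is

$$\dot\omega_i=\varepsilon(f_i+R_i),\qquad \dot w_{ij}^l=\eta f_iR_{ij}^l.\tag{2}$$

Write $(R_1,\dots,R_N)=G(\theta)w$, so that $\dot w=\eta G(\theta)^Tf$. Vector norms are Euclidean and matrix norms are operator norms. Fix $M\ge1$ such that $G(\theta)w$ and its first two derivatives in $\theta$ have norm at most $M|w|$. Let $e_i$ be the coordinate vectors, $\mathbf 1=(1,\dots,1)$, and $\Pi$ the orthogonal projection onto $\mathbf 1^\perp$.

The targets are the rhythms $\phi^p+\Omega t\mathbf 1$, $p=1,\dots,P$. Let $-L_p(w)$ be the Jacobian of $G(\theta)w$ at $\phi^p$. It satisfies $L_p(w)\mathbf 1=0$. We say that $w$ **stores** the patterns if, for every $p$,

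- $G(\phi^p)w=0$, and
- zero is a simple eigenvalue of $L_p(w)$ and all other eigenvalues have positive real parts.

This means that every target is an exponentially stable solution, up to a common phase shift, of eq. (1) with $\omega=\Omega\mathbf 1$ and $f=0$. No other value of $\omega$ is possible when rule (2) is at rest on a target with $f=0$. The patterns are **storable** if such a $w$ exists.

Presenting the targets alone cannot teach them. If $w$ stores the patterns, then $-w$ makes them unstable solutions, and a network placed on them makes no error and never changes. We therefore let the teacher disturb the network.

**Teachers.** During the presentation of pattern $p$, the error is $x=\phi^p+\Omega t\mathbf 1-\theta$. A teacher consists of numbers $\bar\kappa\ge\kappa\ge20\varepsilon$ and $0<\rho\le1/4$, and $C^2$ functions $V_p$ on the ball $|x|\le\rho$ with

$$V_p(0)=0,\quad \nabla V_p(0)=0,\quad \nabla^2V_p\ge\kappa I,\quad \partial^2V_p/\partial x_i^2\le\bar\kappa\quad(i\ge2).$$

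Its effect is

$$f=\frac{\nabla V_p(x)}{1-V_p(x)/v},\qquad v=\frac{\kappa\rho^2}{2}.\tag{3}$$

The denominator gives a gain, common to all oscillators, which rises when entrainment is about to be lost.

A teacher is **plain** if $\partial V_p/\partial x_i=\epsilon_iF(x_i)$ with $\epsilon_1\ge\epsilon_2=\dots=\epsilon_N=\epsilon_f\ge40\varepsilon$. Here $F$ is $C^2$, $F(0)=0$, $F'(0)=1$, and $1/2\le F'\le2$ on $[-\rho,\rho]$. We then take $\kappa=\epsilon_f/2$ and $\bar\kappa=2\epsilon_f$. Apart from the common gain and the possibly stronger forcing of oscillator 1, this is Nishii's teacher.

**Lessons and rounds.** We use the following constants, which we have not tried to optimize:

$$\tau=\frac{20}{\kappa},\quad A=40NP\bar\kappa,\quad C_0=64(NP)^2\Big(1+\frac{\eta M^2}{\kappa}\Big),\quad \lambda=(2^{10}N^2C_0A)^2,\quad r_1=\sqrt{v/\bar\kappa}.\tag{4}$$

In a *lesson*, the error is first set to a prescribed value without changing $\omega$ or $w$. Then eqs. (1)–(3) run for a time $\tau$. The cost of the lesson is

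$$\int_0^\tau\big(|f|^2+\lambda|\Pi x|^2\big)\,dt+\kappa|x(\tau)|^2 .$$

*Round* $n$ has a kick size $r_n$. For every $p$ and every $i\ge2$, it contains three consecutive lessons on pattern $p$, with initial errors $0$, $0$ and $r_ne_i$. Let $E_n$ be its total cost. The round is **passed** if $E_n\le Ar_n^2$, and then $r_{n+1}=r_n/2$. Otherwise $r_{n+1}=r_n$. Thus the teacher observes only phase errors.

A teacher **fits** the patterns if there is a weight vector $w^*$ such that

$$10\,\nabla V_p(x)\cdot G(\phi^p-x)w^*\ \ge\ \lambda|\Pi x|^2-|\nabla V_p(x)|^2\qquad(|x|\le\rho,\ 1\le p\le P).\tag{5}$$

This plays the part of the margin condition for the perceptron. The vector $w^*$ is used only in the analysis.

**Theorem 1** *Suppose that the teacher fits the patterns. From any initial parameters, the values of $(\omega,w)$ at the ends of the rounds converge to $(\Omega\mathbf 1,w_\infty)$, where $w_\infty$ stores the patterns. Moreover,*

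$$\sum_n r_n^2\le S:=3r_1^2+\frac{10}{A}\left(\frac{|w(0)-w^*|^2}{\eta}+\frac{|\omega(0)-\Omega\mathbf 1|^2}{\varepsilon}\right).\tag{6}$$

The learning can also be stopped after finitely many rounds.

**Theorem 2** *There is a constant $C$, bounded by a fixed polynomial in $N,P,M,\bar\kappa,\eta$ and $1/\varepsilon$, with the following property. Suppose that a round with kick size $r$ is passed and ends with parameters $(\bar\omega,\bar w)$, and that $\delta:=C(1+|\bar w|)^2r\le1$. Then for every $p$, eq. (1) with these fixed parameters and $f=0$ has an exponentially stable phase-locked solution whose pattern and frequency are within $\delta$ of $\phi^p$ and $\Omega$.*

*If the teacher fits and $0<r'\le r_1$, a round with $r\le r'$ is passed among the first $4S/r'^2$ rounds.*

The next theorem shows that condition (5) excludes no storable set of patterns.

**Theorem 3** *Let $\varepsilon,\eta>0$ be arbitrary.*

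1. *The patterns are storable if and only if some teacher fits them.*

2. *There is a procedure for changing teachers which knows only the targets, $\varepsilon$, $\eta$ and $M$, and observes only phase errors. If the patterns are storable, then from any initial parameters it changes the teacher finitely often, and the parameters converge to $(\Omega\mathbf 1,w_\infty)$ with $w_\infty$ storing the patterns.*

3. *Suppose that a weight vector $u$ satisfies $G(\phi^p)u=0$ for all $p$, and that one of the following holds for all $p$:*
$$x\cdot L_p(u)x\ge|x|^2\quad\text{whenever }x_1=0,\tag{7}$$
$$x\cdot L_p(u)x\ge|\Pi x|^2\quad\text{for all }x.\tag{8}$$
*Then a plain teacher with sufficiently small $\rho$ fits, with any $\epsilon_1\ge M|u|\sqrt{2N\lambda}$ in case (7) and with $\epsilon_1=\epsilon_f$ in case (8). For fixed $F,\epsilon_f,\varepsilon,\eta$, one can choose $\epsilon_1$ and $\rho$ so that accuracy $\delta$ in Theorem 2 is reached in a time polynomial in $N$, $P$, $M$, $|u|$, $|w(0)|$, $|\omega(0)-\Omega\mathbf 1|$ and $1/\delta$.*

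4. *Such a $u$ exists with (7), after renumbering, if the patterns are stored by weights whose nonzero entries form an acyclic graph. It exists with (8) if they are stored by weights for which every $L_p$ is symmetric.*

The proofs are given in the appendices.

**Remark** The limit $w_\infty$ need not be acyclic or symmetric, and it need not satisfy eq. (5). Its stability is deduced from the passed rounds alone.

# 3 Results for particular networks

## 3.1 Learning one phase pattern

Suppose that each connection has two delays for which the vectors $(R,R')(\phi_j-\phi_i-\psi_{ij}^l)$ are linearly independent. This always holds for $R(\phi)=\sin2\pi\phi$ with delays $0$ and $1/4$. The weights of a connection can then be chosen to give zero effect and any desired slope at the pattern.

If all oscillators can be reached from one of them, call that one oscillator 1. Give slope 1 to the connections of a directed spanning tree and zero weight to the others. Then $L_1$ is triangular with diagonal $(0,1,\dots,1)$, so Theorem 3 provides a plain teacher.

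If no oscillator reaches all the others, two disjoint groups receive no input from outside. Each contributes a zero eigenvalue, so the pattern is not storable. Hence, under the assumption on the delays, a plain teacher can teach one pattern on every graph that can store it.

On a connected graph with all connections reciprocated, slope 1 everywhere gives a symmetric solution, so equal teacher strengths suffice. This includes the averaged form of the all-to-all lamprey network simulated by Nishii.

## 3.2 Learning many phase patterns

Take all-to-all coupling with $R(\phi)=\sin2\pi\phi$ and delays $0,1/4$. With $\mathrm i=\sqrt{-1}$ and $W_{ij}=w_{ij}^1-\mathrm iw_{ij}^2$,

$$R_i=\operatorname{Im}\sum_jW_{ij}e^{2\pi\mathrm i(\theta_j-\theta_i)}.$$

To find $u$ we use the projection rule (Personnaz et al., 1985). Let $W$ be the orthogonal projection onto the complex span of the vectors $(e^{2\pi\mathrm i\phi_j^p})_j$. Its diagonal is real and has no effect. All $R_i$ vanish at the patterns. Linearization gives

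$$x\cdot L_px=2\pi\operatorname{dist}(x,Y_p)^2,$$

where $Y_p$ is the complex span of $\mathbf 1$ and the vectors $a^k=(e^{2\pi\mathrm i(\phi_j^k-\phi_j^p)})_j$, $k\ne p$.

Let $B_p$ be the real $N\times(2P-1)$ matrix with columns $\mathbf 1$, $\sqrt2\operatorname{Re}a^k$ and $\sqrt2\operatorname{Im}a^k$. Suppose that every $B_p$ has full column rank and condition number at most $\chi$. For $a=c_0\mathbf 1+\sum_kc_ka^k$, put $c'=(c_k)_{k\neq p}$. In terms of the singular values of $B_p$,

$$|\Pi\operatorname{Re}a|\le s_{\max}|c'|/\sqrt2,\qquad |\operatorname{Im}a|\ge s_{\min}|c'|/\sqrt2 .$$

Hence, for real $x$,

$$|\Pi x|\le|x-\operatorname{Re}a|+\chi|\operatorname{Im}a|\le\sqrt{1+\chi^2}\,|x-a| .$$

So a multiple $u$ of these weights satisfies eq. (8), with $|u|\le(1+\chi^2)\sqrt P$. This has two consequences.

**Almost every set of $P\le(N+1)/2$ patterns is learned with a plain teacher of equal strengths.** Indeed, $\det B_p^TB_p$ is analytic in the patterns. It is nonzero when the $a^k$ are the Fourier modes with wave numbers $1,\dots,P-1$, and therefore almost everywhere.

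**For $P\le cN$ independent uniformly random patterns, with a small absolute constant $c$, the learning time is polynomial with probability tending to one.** If an $N\times m$ matrix has independent isotropic sub-Gaussian rows, then with probability at least $1-2e^{-c_1t^2}$ its singular values lie within $c_2\sqrt m+t$ of $\sqrt N$. The constants depend only on the sub-Gaussian norm (Vershynin, 2012, Theorem 5.39). The rows of $B_p$ are of this kind, with an absolute bound on that norm. Taking $t=\sqrt N/6$ and a union bound over $p$ gives $\chi\le2$, and Theorem 3 applies.

The order $N$ is optimal. The $2N-2$ analytic functions $R_{ij}^l$ entering oscillator $i$ are linearly independent. For almost every set of $P\ge2N-2$ patterns, the equations $G(\phi^p)w=0$ therefore force $w=0$.

## 3.3 Learning limit cycles in neural oscillators

The argument does not need a phase reduction. Consider

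$$\dot z=X(z,w)+f,\qquad X(z,w)=X_0(z)+G(z)w,\qquad \dot w=\eta G(z)^Tf,\tag{9}$$

with $z\in\mathbf R^N$, $N\ge2$. The maps $X_0$ and $G$ are $C^2$, and $w$ may lie in any real Hilbert space. The rule is local when each weight enters the equation of one cell.

The targets are periodic motions $\tilde z^p(s)$ with nonzero velocity and arbitrary periods. Now $w$ *stores* them if each solves eq. (9) with $f=0$ and has $N-1$ Floquet multipliers inside the unit circle.

The teaching is adapted as follows.

- The error is $x=\tilde z^p(s)-z$, where $s$ is the teacher's clock, and $\Pi=\Pi_p(s)$ projects orthogonally to $\dot{\tilde z}^p(s)$.
- In eq. (3), $V_p=\frac12x\cdot Q_p(s)x$, where $Q_p$ is periodic and $C^1$ with $\kappa I\le Q_p\le\bar\kappa I$, $\kappa>0$.
- All $N$ coordinates are kicked.
- The lessons of a round start from the same clock value. After a passed round, this value moves to the next term of a sequence dense in $\mathbf R$.
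- In eq. (4), $\tau$ is the maximum of $20/\kappa$ and the periods, and $C_0=1+3NP\tau\eta M^2$. The bound $M$ is taken within distance 1 of the targets.

**Theorem 4** *In each of the following cases there is a teacher under which the weights at the ends of the rounds converge, from any initial value, to weights that store the targets. In infinite dimensions the convergence is weak.*

1. *Some weights store the targets, and $\eta$ is sufficiently small.*

2. *The rate $\eta>0$ is arbitrary, some $w^0$ makes all targets solutions, and some $u$ satisfies*
$$G(\tilde z^p(s))u=0,\qquad x\cdot D_z(Gu)(\tilde z^p(s))\,x\le-|\Pi_p(s)x|^2$$
*for all $p,s,x$. In this case one can take $Q_p=\kappa I$.*

For example, take $X_0=0$ and a continuum of fixed hidden cells with outputs $(1+|k|^2)^{-m/2}\cos(k\cdot z)$ and $(1+|k|^2)^{-m/2}\sin(k\cdot z)$, where $k\in\mathbf R^N$ and $m>N/2+2$. Let each coordinate receive them through square-integrable weights. Then $G$ is $C^2$, and by Fourier inversion every smooth compactly supported vector field has the form $G(\cdot)w$.

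If the targets trace disjoint smooth simple closed curves, let $Gw^0$ extend their velocities. Let $Gu$ equal $-\frac12\nabla\operatorname{dist}^2$ near the curves, so that its Jacobian on them is $-\Pi_p(s)$. Case 2 applies. This one network can therefore be taught any such finite family as stable limit cycles, with any smooth timing of nonzero speed.

# 4 Discussion

Two facts give these results. A kick adds only a bounded amount to the squared distance from a good weight vector, while a slow recovery removes more than that. So slow recoveries cannot continue at a fixed kick size. On the other hand, a fast recovery obtained with little effort from the teacher must be due to the couplings, and it survives removal of the teacher.

For the CPG, this means that no further synaptic mechanism is needed to learn stability, provided that the higher center perturbs the network and regulates the perturbation. The phase model is unchanged, apart from its time scale, if $\varepsilon,\eta,\kappa,\bar\kappa,V_p,w$ and $\omega-\Omega\mathbf 1$ are multiplied by one small factor. Any run can thus be rescaled into the weak coupling regime in which eq. (1) is derived.

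The results have limits. The stability is local, so recall from arbitrary initial phases is not guaranteed. Every dynamical unit receives a teacher signal, and the gain in eq. (3) has no preset upper bound. The search in Theorem 3 comes with no useful bound on its duration. We do not know whether a plain teacher suffices for every storable set of patterns, or whether intrinsic noise can replace the kicks.

# Appendix A Proof of Theorem 1

Put $\nu=\Omega\mathbf 1-\omega$ and $U=-v\log(1-V_p/v)$. Then

$$f=\nabla U,\qquad U\ge\kappa|x|^2/2,\qquad |f|\ge\kappa|x| .$$

For $r\le r_1$ and $i\ge2$ we have $V_p(re_i)\le\bar\kappa r^2/2\le v/2$, so $U(re_i)\le\bar\kappa r^2$. During a lesson,

$$\dot x=\nu-Gw-f,\qquad \dot\nu=\varepsilon(\dot x-\nu),\qquad G=G(\phi^p-x)=G(\phi^p-\Pi x).\tag{A.1}$$

For functions of time, $\|\cdot\|_2$ denotes the $L^2$ norm over the lesson or round in question.

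**Lemma 1** *Every lesson runs for the full time $\tau$ with $V_p<v$. For any vector $w^*$, the change of*

$$H=\frac{|w-w^*|^2}{2\eta}+\frac{|\nu|^2}{2\varepsilon}$$

*over a lesson satisfies*

$$\Delta H\le2U(x(0))-\tfrac15\big(\|f\|_2^2+\kappa|x(\tau)|^2\big)-\int_0^\tau f\cdot Gw^*\,dt.\tag{A.2}$$

*Proof.* By eqs. (2) and (A.1),

$$\frac d{dt}\Big(U+\frac{|w-w^*|^2}{2\eta}\Big)=f\cdot\nu-|f|^2-f\cdot Gw^*.\tag{A.3}$$

The vector $\xi=\nu-\varepsilon x$ satisfies $\dot\xi=-\varepsilon\nu=-\varepsilon\xi-\varepsilon^2x$. Hence $\nu$ is bounded as long as $|x|<\rho$. For $w^*=0$, the right side of eq. (A.3) is at most $|\nu|^2/4$. So $U$ and $w$ stay bounded, which proves the first claim.

We also have

$$\frac d{dt}\frac{|\xi|^2}{2\varepsilon}=-|\nu|^2+\varepsilon x\cdot\nu,\qquad \frac{|\nu|^2}{2\varepsilon}=\frac{|\xi|^2}{2\varepsilon}+\xi\cdot x+\frac\varepsilon2|x|^2.$$

Put $D=\|f\|_2^2+\|\nu\|_2^2$. Since $\varepsilon|x|\le|f|/20$, combining these identities with eq. (A.3) gives

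$$\Delta H\le-\tfrac{19}{40}D+\Big[\xi\cdot x+\tfrac\varepsilon2|x|^2-U\Big]_0^\tau-\int_0^\tau f\cdot Gw^*\,dt.$$

Furthermore $\|\xi\|_2^2\le1.01D$, and so

$$\sup|\xi|^2\le\|\xi\|_2^2/\tau+2\varepsilon\|\xi\|_2\|\nu\|_2\le0.16\,\kappa D .$$

The boundary term at $0$ is at most

$$U+\frac\kappa2|x|^2+\frac{|\xi|^2}{2\kappa}\le2U+0.08D.$$

The one at $\tau$ is at most

$$\frac{|\xi|^2}{\kappa}+\Big(\frac14+\frac1{40}-\frac12\Big)\kappa|x|^2\le0.16D-\frac\kappa5|x|^2 .$$

As $19/40-0.24>1/5$, eq. (A.2) follows. ∎

Now let $w^*$ satisfy eq. (5). The gain in eq. (3) is at least 1, so $10f\cdot Gw^*\ge\lambda|\Pi x|^2-|f|^2$. Summing eq. (A.2) over round $n$ yields

$$\Delta H\le(Ar_n^2-2E_n)/20.\tag{A.4}$$

A failed round lowers $H$ by at least $Ar_n^2/20$, and a passed round raises it by at most that amount. The sum of $r_n^2$ over passed rounds is at most $4r_1^2/3$. Since $H\ge0$, the sum over failed rounds is at most $20H(0)/A+4r_1^2/3$. This proves eq. (6), and also that $H\le H(0)+Ar_1^2/15$ at the end of each round.

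Next we extract information about the frozen network from one round of any teacher. Let its kick size be $r$ and its cost $E$, and put $\sigma^2=\max(E,Ar^2)$. Let $\nu_0$ be the initial value of $\nu$, and $\bar\nu,\bar w$ the final values. Below, $C$ denotes constants of the kind described in Theorem 2.

**Lemma 2** *With $t$ measured from the start of the round,*

$$\dot x=e^{-\varepsilon t}\nu_0-G(\phi^p-x)\bar w+d(t),\qquad\|d\|_2\le C_0\sigma,\tag{A.5}$$

*within the lessons. For every $p$,*

$$|\bar\nu|+|G(\phi^p)\bar w|\le C(1+|\bar w|)\sigma.\tag{A.6}$$

*Proof.* Here $d=(\nu-e^{-\varepsilon t}\nu_0)-G(w-\bar w)-f$. The round has length $T\le60NP/\kappa$. We have $\|f\|_2\le\sigma$ and $\|x\|_2\le\sigma/\kappa$, and $|x|\le\sigma/\sqrt\kappa$ at both ends of each lesson. Also $|w-\bar w|\le\eta M\sqrt T\sigma$, so $\|G(w-\bar w)\|_2\le\eta M^2T\sigma$.

Solve $\dot\nu+\varepsilon\nu=\varepsilon\dot x$ and integrate by parts on each lesson. This gives

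$$|\nu(t)-e^{-\varepsilon t}\nu_0|\le\varepsilon|x(t)|+6NP\varepsilon\sigma/\sqrt\kappa+\varepsilon^2\sqrt T\sigma/\kappa.$$

The right side has $L^2$ norm at most $3(NP)^2\sigma$, which proves eq. (A.5). The same inequality shows that $|\bar\nu|\le|\nu_0|+C\sigma$.

Put $b=G(\phi^p)\bar w$ and $q=e^{-\varepsilon\tau}$. Integrate eq. (A.5) over each of the first two lessons of a triple that starts at time $t_0$. Using $|G(\phi^p-x)\bar w-b|\le M|\bar w||x|$, we find

$$|c\nu_0-\tau b|,\ \ |qc\nu_0-\tau b|\ \le\ C(1+|\bar w|)\sigma,\qquad c=e^{-\varepsilon t_0}(1-q)/\varepsilon.$$

Since $\varepsilon\tau\le1$, we have $1-q\ge\varepsilon\tau/2$. Eliminating $\nu_0$ bounds $b$. The first triple, where $t_0=0$, then bounds $\nu_0$. ∎

**Lemma 3** *Let the $N\times N$ matrices $K(t,s)$ be continuous and bounded for $0\le t-s\le h$. Let $\mathcal I\subset\{1,\dots,N\}$ satisfy $\|K\|\le2\sum_{i\in\mathcal I}|Ke_i|$. Suppose that for a dense set of $s$, and each $i\in\mathcal I$, there is a function $g$ with*

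$$\int_s^{s+h}|g|\,dt\le\frac1{4N},\qquad\int_s^{s+h}\Big|K(t,s)e_i+\int_s^tK(t,t')g(t')\,dt'\Big|\,dt\le\frac h{8N}.$$

*Then $\Gamma:=\sup_s\int_s^{s+h}\|K(t,s)\|\,dt\le h/2$.*

*Proof.* Fubini's theorem gives $\int_s^{s+h}|K(t,s)e_i|\,dt\le h/(8N)+\Gamma/(4N)$. Summing over $i$ and using continuity in $s$, we obtain $\Gamma\le h/4+\Gamma/2$. ∎

From now on, $h=1/(A(32NC_0)^2)$. Then $h\le\tau$, and

$$4C_0\sqrt{Ah}=\frac1{8N},\qquad4\sqrt{Ah/\lambda}=\frac h{8N}.\tag{A.7}$$

**Lemma 4** *Suppose that the round is passed and $16NM|\bar w|Ar\le\lambda$. Let $\hat L$ be the restriction of $\Pi L_p(\bar w)$ to $\mathbf 1^\perp$. Then*

$$\|(\hat L+\mu)^{-1}\|\le h\qquad\text{for }\operatorname{Re}\mu\ge0.\tag{A.8}$$

*Proof.* Put $L=L_p(\bar w)$ and expand

$$G(\phi^p-x)\bar w=b+Lx+\mathcal N(\Pi x),\qquad|\mathcal N(y)|\le\tfrac12M|\bar w||y|^2,\quad\|D\mathcal N(y)\|\le M|\bar w||y|.\tag{A.9}$$

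Let $x^{(1)},x^{(2)},x^{(3)}$ be the errors in the triple for $(p,i)$, each as a function on $[0,\tau]$. Define

$$\zeta=\big(x^{(3)}-(1+q)x^{(2)}+qx^{(1)}\big)/r.$$

This combination cancels both $b$ and the exponential term of eq. (A.5). Thus $\zeta(0)=e_i$ and $\dot\zeta=-L\zeta+g$, where $g$ is the same combination of the terms $d-\mathcal N$.

The coefficients $1,-(1+q),q$ have absolute sum at most 4. In a passed round, $\sigma=\sqrt A\,r$ and $\|\Pi x\|_2^2\le Ar^2/\lambda$. Hence, by eq. (A.7),

$$\int_0^h|g|\,dt\le4C_0\sqrt{Ah}+\frac{2M|\bar w|Ar}\lambda\le\frac1{4N},\qquad\int_0^h|\Pi\zeta|\,dt\le\frac h{8N}.$$

Take $K(t,s)=\Pi e^{-L(t-s)}=e^{-\hat L(t-s)}\Pi$. Since $K\mathbf 1=0$, the set $\mathcal I=\{2,\dots,N\}$ is admissible in Lemma 3. By variation of constants, that lemma gives $\int_0^h\|e^{-\hat Lt}\|\,dt\le h/2$.

So $\|e^{-\hat Lt_1}\|\le1/2$ for some $t_1\in(0,h]$. Summing over intervals of length $t_1$ gives $\int_0^\infty\|e^{-\hat Lt}\|\,dt\le h$. The Laplace transform yields eq. (A.8). ∎

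**Lemma 5** *For any teacher, if $\sum r_n^2<\infty$, the parameters converge as stated in Theorem 1.*

*Proof.* Apply Lemma 1 with $w^*=0$. The weights at the ends of the rounds are bounded, and $\|f\|_2^2+\kappa|x(\tau)|^2$ is summable over all lessons. Since $|\Pi x|\le|f|/\kappa$, we get $E_n\to0$. By eq. (A.6), $\nu\to0$ and $G(\phi^p)w\to0$ for every $p$.

Let $\mathcal W=\{u:G(\phi^p)u=0\text{ for all }p\}$. The component of $w$ orthogonal to $\mathcal W$ therefore tends to zero. For a unit vector $u\in\mathcal W$,

$$|u\cdot\dot w|=\eta|f\cdot G(\phi^p-x)u|\le\eta M|f|^2/\kappa,\tag{A.10}$$

which is integrable. So $w$ converges to some $w_\infty\in\mathcal W$.

Since $r_n\to0$, infinitely many rounds are passed, and Lemma 4 applies to all late ones. The inequality $|(\hat L+\mu)y|\ge|y|/h$ for $\operatorname{Re}\mu\ge0$ persists in the limit. The eigenvalues of $L_p(w_\infty)$ are zero and those of the limiting $\hat L$. Hence $w_\infty$ stores the patterns. ∎

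Equation (6) and Lemma 5 prove Theorem 1.

# Appendix B Proof of Theorem 2

By eq. (A.6), $\beta:=|\bar\nu-b|\le C(1+|\bar w|)r$. If the constant in the theorem is large enough, its hypothesis implies both that of Lemma 4 and $4Mh^2|\bar w|\beta\le1$.

With fixed parameters and no teacher, $y=\Pi x$ obeys

$$\dot y=\Pi(\bar\nu-b)-\hat Ly-\Pi\mathcal N(y).$$

On the ball $|y|\le2h\beta$ in $\mathbf 1^\perp$, eq. (A.9) gives $\|D\mathcal N\|\le1/(2h)$. So the map $y\mapsto\hat L^{-1}\Pi(\bar\nu-b-\mathcal N(y))$ is a contraction of this ball into itself. Its fixed point $y^*$ gives a phase-locked solution.

By eq. (A.8), $\hat L+\Pi D\mathcal N(y^*)+\mu$ is invertible for $\operatorname{Re}\mu\ge0$. The solution is therefore exponentially stable. Its pattern error is at most $2h\beta$, and its frequency error is at most $\beta+2M|\bar w|h\beta$. Both are at most $C(1+|\bar w|)^2r$.

Finally, every round up to the first passed round with $r\le r'$ has $r_n>r'/2$. By eq. (6) there are at most $4S/r'^2$ such rounds. ∎

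# Appendix C Proof of Theorem 3

We begin with a criterion for plain teachers and for teachers with quadratic $V_p$. Put $Q_p=\nabla^2V_p(0)$. Suppose that $G(\phi^p)w^*=0$ and

$$10\,Q_px\cdot L_p(w^*)x\ge\lambda|\Pi x|^2-\tfrac12|Q_px|^2\qquad\text{for all }x,p.\tag{C.1}$$

The two sides of eq. (5) differ from their quadratic parts by $O(|x|^3)$. For small $\rho$, this is absorbed by the spare term $\frac12|Q_px|^2\ge\frac12\kappa^2|x|^2$. Since $\lambda$ does not depend on $\rho$, the teacher then fits.

**Part 1.** If a teacher fits, Theorem 1 produces storing weights. Conversely, let $u$ store the patterns. Choose $\ell_p$ with $\ell_p^TL_p(u)=0$ and $\ell_p\cdot\mathbf 1=1$, and define a symmetric matrix by

$$x\cdot\hat Q_px=(\ell_p\cdot x)^2+\int_0^\infty|\Pi e^{-L_p(u)t}x|^2\,dt.$$

It is positive definite. Differentiating along $\dot x=-L_p(u)x$ gives $2\hat Q_px\cdot L_p(u)x=|\Pi x|^2$.

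Take $\kappa=20\varepsilon$. Choose $c>0$ and an integer $\bar\kappa$ such that $Q_p=c\hat Q_p$ satisfies $2\kappa I\le Q_p\le\bar\kappa I/2$. With $w^*=\lambda u/(5c)$, eq. (C.1) holds strictly for $x\ne0$. It therefore remains true for nearby rational symmetric matrices $Q_p$. So a quadratic teacher with rational $Q_p$ and $\rho$, integer $\bar\kappa$ and $\kappa=20\varepsilon$ fits.

**Part 2.** List these countably many quadratic teachers so that each appears infinitely often. Each starts with its own $r_1$ and uses its own $A$ and $\lambda$. Let $Z$ be the sum of $Ar^2$ over all rounds so far, and let $Z'$ be its value when the current teacher started. Move to the next teacher after any round that ends with $Z>4Z'+1$.

Let $H^0$ be $H$ with $w^*=0$. For every teacher, Lemma 1 bounds its increase in a round by $Ar^2/20$. Hence $H^0\le H^0(0)+Z/20$.

Fix a fitting teacher in the list, with its vector $w^*$. Whenever it starts, $H\le2H^0+|w^*|^2/\eta$. By eq. (6), it adds at most $2Z'+c_*$ to $Z$, where $c_*$ is independent of when it starts. So it is never abandoned once $Z'\ge c_*$.

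Each change of teacher raises $Z'$ by more than 1. Infinitely many changes would therefore bring this teacher in with $Z'\ge c_*$, a contradiction. Under the last teacher $\sum r_n^2<\infty$, and Lemma 5 applies whether or not that teacher fits.

**Part 3.** Here $Q_p=\operatorname{diag}(\epsilon_i)$. In case (8), $w^*=\lambda u/(10\epsilon_f)$ satisfies eq. (C.1).

In case (7), set the weights of $u$ entering oscillator 1 to zero. This preserves the hypotheses, does not increase $|u|$, and makes the first row of $L_p(u)$ vanish. Put $w^*=\lambda u/(5\epsilon_f)$ and $x'=x-x_1\mathbf 1$. Then

$$\begin{aligned}10\,Q_px\cdot L_p(w^*)x&=2\lambda\,x\cdot L_p(u)x'\\&\ge2\lambda\big(|x'|^2-\sqrt NM|u||x_1||x'|\big)\\&\ge\lambda|x'|^2-\lambda NM^2|u|^2x_1^2.\end{aligned}$$

Since $|x'|\ge|\Pi x|$ and $\epsilon_1^2\ge2\lambda NM^2|u|^2$, eq. (C.1) follows.

For the time bound, take the smallest stated value of $\epsilon_1$. Then $\lambda$, $\epsilon_1$, $|w^*|$ and the constant in the cubic remainder are polynomially bounded. So $1/\rho$ and $1/r_1$ can be taken polynomially bounded too. The same holds for $S$ and, by the bound on $H$ after eq. (A.4), for $|\bar w|$. Theorem 2 gives the claim.

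**Part 4.** If $u$ stores the patterns with symmetric $L_p(u)$, a multiple of $u$ satisfies eq. (8).

If $u$ is acyclic, number the oscillators so that every $L_p(u)$ is lower triangular with zero first row. Its other diagonal entries are eigenvalues, hence positive. Multiply the weights entering oscillator $i$ by $\alpha^i$, with $\alpha>0$. This preserves $G(\phi^p)u=0$ and replaces $L_p$ by $D_\alpha L_p$, where $D_\alpha=\operatorname{diag}(\alpha^i)$.

As $\alpha\to0$, the matrix $D_\alpha^{1/2}L_pD_\alpha^{-1/2}$ tends to the diagonal part of $L_p$. So for small $\alpha$, all the forms $x\cdot D_\alpha L_px$ are positive definite on $\{x_1=0\}$. Rescaling gives eq. (7). ∎

# Appendix D Proof of Theorem 4

We omit the index $p$. First we find a teacher and a vector $w^*$ that makes all targets solutions and satisfies

$$10\Big(\partial_sV+\nabla V\cdot\big[\dot{\tilde z}-X(\tilde z-x,w^*)\big]\Big)\le|\nabla V|^2-\lambda|\Pi x|^2\qquad(|x|\le\rho).\tag{D.1}$$

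In case 1, let $w^*$ store the targets. Let $\Psi_*(t,s)$ be the transition matrix of the variational equation. Let $\ell(s)$ be the periodic solution of its adjoint with $\ell\cdot\dot{\tilde z}=1$. Define

$$x\cdot\hat Q(s)x=(\ell(s)\cdot x)^2+\int_s^\infty|\Pi(t)\Psi_*(t,s)x|^2\,dt.$$

This form is periodic, $C^1$ and positive definite. Its derivative along the variational equation is $-|\Pi x|^2$.

Fix $c,c'$ with $I\le c\hat Q\le c'I$, and put $Q=c\kappa\hat Q$ and $\bar\kappa=c'\kappa$. The left side of eq. (D.1) is then $-5c\kappa|\Pi x|^2+O(|x|^3)$. For small $\kappa$ and $\eta\le\kappa$, we have $\tau=20/\kappa$ and $C_0\le1+60NPM^2$, so $\lambda=O(\kappa^2)$. Fix $\kappa$ so small that $\lambda\le5c\kappa$ for all $\eta\le\kappa$. Then eq. (D.1) holds for small $\rho$.

In case 2, choose $\kappa>10a$, where $a$ bounds $\|D_zX(\tilde z(s),w^0)\|$. Put $Q=\kappa I$, $\bar\kappa=\kappa$ and $w^*=w^0+\lambda u/(10\kappa)$. The left side of eq. (D.1) is at most $10\kappa a|x|^2-\lambda|\Pi x|^2+O(|x|^3)$. Again small $\rho$ suffices.

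Second, we prove convergence. With $H=|w-w^*|^2/(2\eta)$, eq. (D.1) gives

$$\frac d{dt}(U+H)\le-\tfrac9{10}|f|^2-\tfrac\lambda{10}|\Pi x|^2.$$

So the lessons are well defined and eq. (A.4) holds. As in Appendix A, $\sum r_n^2<\infty$, and hence $\sum E_n<\infty$. The weights $w_n$ at the ends of the rounds are bounded. The estimate of $w-\bar w$ in Lemma 2 shows that in round $n$,

$$\dot x=\dot{\tilde z}-X(\tilde z-x,w_n)+d,\qquad\|d\|_2\le C_0\sigma_n,\qquad\sigma_n^2=\max(E_n,Ar_n^2)\to0.\tag{D.2}$$

Put $b_n(s)=\dot{\tilde z}(s)-X(\tilde z(s),w_n)$. On a lesson of round $n$, shifted to $[0,\tau]$, both $x$ and $\dot x-b_n$ tend to zero in $L^2$. So the shifted $b_n$ tend to zero as distributions. They are uniformly bounded and uniformly Lipschitz, and a lesson covers a full period. Thus $b_n\to0$ uniformly.

Every weak cluster point of $w_n$ therefore lies in $w^*+\mathcal W$, where $\mathcal W$ is the closed subspace of vectors $u$ for which $Gu$ vanishes on all targets. The bound in eq. (A.10) holds for unit vectors in $\mathcal W$, so the projection of $w_n$ onto $\mathcal W$ converges. The cluster point is thus unique. Hence $w_n$ converges weakly to a vector $w_\infty$ that makes all targets solutions.

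Third, we prove stability. The Jacobians $D_zX(\tilde z(s),w_n)$ converge pointwise to $\Lambda(s)=D_zX(\tilde z(s),w_\infty)$, and uniformly by equicontinuity. In a passed round, put $\zeta=(x^{(3)}-x^{(2)})/r_n$. Then $\zeta$ starts at $e_i$, and $\|\zeta\|_2\le2\sqrt A/\kappa$.

The two lessons start at the same clock value, so $b_n$ cancels. By eq. (D.2), $\dot\zeta=\Lambda\zeta+g$. The difference of the Jacobians contributes $o(1)$ to the integral of $|g|$, and the quadratic remainders contribute $O(r_n)$. Over the first $h$ time units, eq. (A.7) therefore gives

$$\int|g|\,dt\le2C_0\sqrt{Ah}+o(1)\le\frac1{4N},\qquad\int|\Pi\zeta|\,dt\le2\sqrt{Ah/\lambda}\le\frac h{8N}$$

in all late passed rounds. The starting clock values of these rounds are dense.

Let $\Psi$ be the transition matrix of $\Lambda$, and put $K(t,s)=\Pi(t)\Psi(t,s)$. By Lemma 3, for every $s$ there is a $t\in(s,s+h]$ with $\|K(t,s)\|\le1/2$. The steps $t-s$ are bounded below, because $\|K(s,s)\|=1$ and $K$ is uniformly continuous for $0\le t-s\le h$.

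Since $\Psi$ carries tangent vectors of the orbit to tangent vectors, $K(t,s)=K(t,t')K(t',s)$. Joining the steps shows that $K$ decays exponentially. Thus the $N-1$ transverse Floquet multipliers lie inside the unit circle, and $w_\infty$ stores the targets. ∎
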